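# The optimal rate of benign overfitting in leaky ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that fits corrupted labels must misclassify the test points that resemble them. We ask how rare a two-layer leaky ReLU network can make such points. For Gaussian cluster data in dimension $d$, with $k$ of $n$ labels flipped, Karhadkar et al. (2024) showed that gradient descent (GD) approximately maximizes the margin and has test error $\exp(-\Theta(d/k))$ at every width. We show that the best approximate margin maximizer of width $2m\le k$ has test error $\exp(-(1+o(1))\,md/k)$ as $m$ and $d/n$ grow. The exponent is half the number of parameters per corrupted label. GD stays at exponent $O(d/k)$ for every nonincreasing loss, every step size and every scale of a paired initialization. If the margin is instead measured in operator norm and the signal is strong enough, every approximate margin maximizer attains the optimal exponent up to a constant. Finally, we analyze the Muon optimizer near initialization. In a regime with $d=\Theta(n)$ and a constant noise rate, Muon fits all labels with test error $\exp(-\Omega(m))$, while GD from the same initialization cannot fit them without constant test error.

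## 1 Introduction

Neural networks can fit noisy labels and still predict well, a phenomenon known as *benign overfitting* (Zhang et al., 2017; Bartlett et al., 2020). The usual explanation is overparameterization: a model with many spare directions can store the noise where test points rarely see it. A shallow network has two sources of spare directions, its input dimension and its width. The benign overfitting bounds for cluster data reflect only the first.

Karhadkar et al. (2024) make this especially clear. They study leaky ReLU networks of width $2m$ on $n$ points in dimension $d=\Omega(n)$, of which $k$ are mislabeled. They call an algorithm *approximately margin maximizing* if it fits the data with margin one, using weights whose norm is comparable to that of the max-margin linear classifier. When the signal is strong and the noise rate is small, every such algorithm has test error at most $\exp(-cd/k)$. They prove a matching lower bound for all approximately margin maximizing *linear* classifiers, but for networks they prove it only for GD. Hence, when $d$, $n$ and $k$ are proportional, the error of GD stays constant however wide the network is.

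In this work we ask whether the rate $\exp(-d/k)$ is forced by interpolation, by approximate margin maximization, or only by GD. We show that it is due to GD. We then determine the best possible rate, including the constant in the exponent, and identify algorithms that benefit from width.

### 1.1 Summary of contributions

- In Theorems 3.1 and 3.2, we prove that the optimal error exponent of approximate margin maximizers is $(1+o(1))\,d\min\{m/k,1/2\}$. Under a signal strength condition, a polynomial-time algorithm attains it.
- In Theorem 3.3, we show that the exponent is $O(d/k)$ for a broad class of gradient methods and for the exact Frobenius-norm margin maximizer. An approximate margin maximizer can therefore be exponentially more accurate than the exact one.
- In Theorem 3.4, we show that approximate margin maximization in *operator norm* guarantees exponent $\Omega(md/k)$ once the signal strength is at least $m/k$. This needs only $d=\Omega(n)$.
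- In Theorem 3.5, we bound the test error of discrete-time Muon with momentum. It attains the optimal order $md/k$ when $d=\Theta(k)$ and the signal strength is $\Theta(m/k)$.

### 1.2 Related work

Benign overfitting of shallow networks under label noise was established by Frei et al. (2022), Frei et al. (2023a), Xu and Gu (2023) and George et al. (2023), for nearly orthogonal data. Karhadkar et al. (2024), the closest work to ours, remove that assumption. Hashimoto (2026) treats strong signals for leaky ReLU networks without label noise. Tsigler et al. (2025) and Hashimoto et al. (2025) treat strong signals with label noise for linear classifiers. To our knowledge, no earlier bound for this problem has an exponent that grows with the width.

Muthukumar et al. (2020) study the best error of any interpolator in linear regression. For networks, the nearest analogue is the law of robustness, which relates width to the Lipschitz constant of an interpolator (Bubeck et al., 2021; Bubeck and Sellke, 2021; Shmalo, 2026). From Bubeck et al. (2021) we take two ideas: projecting the data onto the span of the neurons, and using the operator norm to control the Lipschitz constant. Their results do not determine the test error, since a steep function can err on a set of very small measure. Dividing a network into a predictor and a memorizer, as our construction does, also appears in Harel et al. (2024).

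GD on leaky ReLU networks favors low-rank weights on nearly orthogonal data (Frei et al., 2023b). Muon (Jordan et al., 2024) is instead biased toward the operator-norm margin (Fan et al., 2025; Gronich and Vardi, 2026). Braun et al. (2026) compare the generalization of spectral and ordinary gradient descent when each observation combines a class signal with rank-one noise. Our inputs are vectors, and the matrix structure that Muon exploits comes from the activation patterns. Our optimization argument combines the usual analysis of steepest descent (Gunasekar et al., 2018) with a margin at initialization, as in Ji and Telgarsky (2020).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm or the operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. The leaky parameter $\alpha\in(0,1)$ is fixed. Unless stated otherwise, $c$ and $C$ denote sufficiently small and sufficiently large positive constants that depend only on $\alpha$.

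### 2.1 Data model

We use the model of Karhadkar et al. (2024). Fix a unit vector $v\in\mathbb R^d$ and a signal strength $\gamma\in(0,1)$. A test pair consists of a uniform label $y\in\{\pm1\}$ and the input
$$x=\sqrt\gamma\,y\,v+\sqrt{1-\gamma}\,\xi,\qquad \xi\sim\mathcal N\big(0,\tfrac1d(I-vv^T)\big),$$
with $\xi$ independent of $y$. The training pairs $(x_i,y_i)$, $i\in[n]$, are independent copies. The matrices $X$ and $N$ have rows $x_i$ and $\xi_i$.

For a fixed set $\mathcal B\subset[n]$ of size $k$, the observed labels are $\hat y_i=-y_i$ on $\mathcal B$ and $\hat y_i=y_i$ on its complement $\mathcal G$. For $s\in\{\pm1\}$, the sets $\mathcal B_s$ and $\mathcal G_s$ contain the corrupt and clean points with $y_i=s$.

**Assumption 1.** We have $\delta\in(0,1)$, $d\ge36n$ and $C\log(2/\delta)\le k\le n/4$, where $C$ is a large absolute constant.

### 2.2 Architecture and learning algorithms

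For $W\in\mathbb R^{2m\times d}$ with rows $w_j$, and $\sigma(t)=\max(t,\alpha t)$, let
$$f(W,x)=\sum_{j=1}^{2m}(-1)^j\sigma(\langle w_j,x\rangle),\qquad \operatorname{err}(W)=\mathbb P_{x,y}\big(yf(W,x)\le0\big).$$
We set $\dot\sigma(0)=1$. An initialization $W^{(0)}$ is *paired* if $w^{(0)}_{2j-1}=w^{(0)}_{2j}$ for all $j$. This is a standard way to start from the zero function (Chizat et al., 2019).

**Definition 2.1.** A matrix $W$ is of *gradient type* from $W^{(0)}$ if
$$w_j=w_j^{(0)}+(-1)^j\sum_{i=1}^n b_{ij}\hat y_ix_i,\qquad b_{ij}\ge\alpha b_{ij'}\ge0\quad\text{for all }i,j,j'.$$

The admissible coefficients form a convex cone. The definition therefore covers every iterate of GD, SGD and heavy-ball momentum, for any nonincreasing loss and any step sizes. With $W^{(0)}=0$, it also covers every KKT point of Frobenius-norm margin maximization.

**Definition 2.2.** Let $L(W)=\sum_i\exp(-\hat y_if(W,x_i))$. *Muon*, with step size $\eta$ and momentum $\mu\in[0,1)$, starts from $B^{(-1)}=0$ and iterates
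$$B^{(t)}=\mu B^{(t-1)}-\nabla L(W^{(t)}),\qquad W^{(t+1)}=W^{(t)}+\eta\operatorname{polar}(B^{(t)}).$$
Here $\operatorname{polar}$ replaces every nonzero singular value by one. We initialize with $w^{(0)}_{2j-1}=w^{(0)}_{2j}=\lambda g_j$, where the $g_j\sim\mathcal N(0,I_d)$ are independent.

### 2.3 Approximate margin maximization

We say that $W$ *interpolates* if $\hat y_if(W,x_i)\ge1$ for all $i$. Let $w^*$ be the shortest vector with $\hat y_i\langle w^*,x_i\rangle\ge1$ for all $i$. Our main object is
$$\operatorname{err}^*(m,M)=\inf\big\{\operatorname{err}(W):\ W\in\mathbb R^{2m\times d}\text{ interpolates},\ \sqrt m\,\|W\|_F\le M\|w^*\|\big\},$$
with $\inf\emptyset=1$. In the notation of Karhadkar et al. (2024), $M$ corresponds to $\sqrt m\,|\mathcal A|$. They show that GD on the hinge loss meets the constraint with $M=O(1/\alpha)$.

Throughout, we write
$$\bar m=\min\{m,\lceil k/2\rceil\},\qquad K=k+m/\gamma.$$

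## 3 Main results

Our first result limits the accuracy of every interpolating network, including one built with knowledge of $v$ and $\mathcal B$.

**Theorem 3.1.** *Under Assumption 1, suppose $\gamma\ge1/k$. With probability at least $1-\delta$, for all $m\ge1$ and $M>0$,*
$$\operatorname{err}^*(m,M)\ge\frac14\max\Big\{1,12M\sqrt{k/d}\Big\}^{-2m}\exp\Big(-\frac{\bar m}{k}\big(\sqrt d+2\sqrt k\big)^2\Big).$$

The leading term of this exponent is attained with a factor $M$ that does not depend on $d$, $n$, $k$ or $m$.

**Theorem 3.2.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$ and $\alpha$, with the following property. Under Assumption 1, suppose $m\ge2$, $\gamma\ge1/k$, $k\ge C_\varepsilon\log(2/\delta)$ and $d\ge C_\varepsilon n$. With probability at least $1-\delta$,*
$$\operatorname{err}^*(m,C_\varepsilon)\le\exp\Big(-(1-\varepsilon)\frac{(\bar m-1)d}{k}\Big).$$
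*If also $m\ge C_\varepsilon$ and $\gamma^2nk\ge C_\varepsilon(\bar m+\log(n/\delta))$, a network achieving this bound can be computed from $(X,\hat y)$ in polynomial time.*

Both theorems are proved in Appendix B, on the same event. Together they give the following.

**Corollary 3.2.1.** *In the setting of the first part of Theorem 3.2, let $M\ge C_\varepsilon$. Suppose either that $d\ge144M^2k$, or that $m\le k/2$ and $M\le e^{\varepsilon d/(4k)}$. With probability at least $1-\delta$,*
$$(1-\varepsilon)\frac{(\bar m-1)d}{k}\le\log\frac1{\operatorname{err}^*(m,M)}\le(1+\varepsilon)\frac{\bar md}{k}.$$

The optimal exponent thus grows linearly until there is one neuron per corrupt point, and then saturates at $d/2$. Gradient methods do not share this growth.

**Theorem 3.3.** *Under Assumption 1, let $W^{(0)}$ be paired and independent of the data. Suppose $W^{(0)}=0$ or $m\log k\le ck$. With probability at least $1-\delta$, every $W$ of gradient type from $W^{(0)}$ with $\hat y_if(W,x_i)>0$ for all $i\in\mathcal B$ satisfies*
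$$\operatorname{err}(W)\ge\exp\Big(-C\,\frac{d+n/\alpha}{k}\Big).$$
*Here $c$ and $C$ are absolute constants.*

The proof, in Appendix C, builds on Theorem 3.3 of Karhadkar et al. (2024), which gives exponent $Cd/(\alpha k)$ for the hinge loss with small steps and small initialization.

Theorems 3.2 and 3.3 show that a bound on the Frobenius norm does not determine the order of the exponent. A bound on the operator norm does.

**Theorem 3.4.** *Under Assumption 1, suppose $m\ge2$, $M\ge1$ and $M^2K\le cn$. Let $W^*_{\mathrm{op}}$ be an interpolator of width $2m$ with least operator norm. With probability at least $1-\delta$, every interpolator of that width with $\|W\|\le M\|W^*_{\mathrm{op}}\|$ satisfies*
$$\operatorname{err}(W)\le\exp\Big(-\frac{c\,md}{M^2K}\Big).$$
*If $\gamma\ge m/k$, then $K\le2k$ and also $\sqrt m\,\|W\|_F\le CM\|w^*\|$.*

For constant $M$ and $\gamma\ge m/k$, this matches Theorem 3.1 up to a constant in the exponent, even when $d$, $n$ and $k$ are proportional. Our last theorem shows that an existing optimizer benefits from width.

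**Theorem 3.5.** *Under Assumption 1, suppose $\gamma\le1/2$, $m\ge C\log(n/\delta)$ and $K\le cn$. Run Muon for $T$ steps, where*
$$\eta\le\frac{c(1-\mu)}{\sqrt K},\qquad \eta T\ge\frac{C\sqrt K\log n}{m}.$$
*Suppose that one of the following holds:*

- *(a) $\lambda\ge C\eta T\,mn/\delta$;*
- *(b) $m^2\ge CK\log(n/\delta)$ and $\lambda\ge C\eta T\,K^{3/2}/m^2$.*

*Then, with probability at least $1-\delta$, we have $\hat y_if(W^{(T)},x_i)>0$ for all $i$, and*
$$L(W^{(T)})\le\exp\Big(-\frac{c\,\eta Tm}{\sqrt K}\Big),\qquad \operatorname{err}(W^{(T)})\le2\exp\Big(-\frac{c\,m^2}{m+\gamma k}\Big).$$

Theorems 3.4 and 3.5 are proved in Appendix D. When $m=\Theta(\gamma k)$ and $d=\Theta(k)$, the last exponent has order $md/k$. The following instance uses the usual neural tangent scaling $\lambda=m^{-1/2}$.

**Corollary 3.5.1.** *Fix a sufficiently small $p>0$. Let $d=36n$, $k=\lfloor pn\rfloor$, $m=\lfloor n^{0.9}\rfloor$, $\gamma=m/k$ and $\lambda=m^{-1/2}$. There is a constant $c'>0$ such that the following hold with probability tending to one.*

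1. *Every network of gradient type from $W^{(0)}$ that agrees with all observed labels has test error at least $c'$.*
2. *Muon from the same $W^{(0)}$, with $\eta$ as in Theorem 3.5 and the least admissible $T$, agrees with all observed labels and has test error at most $\exp(-c'n^{0.9})$.*

Indeed, take $\delta=1/n$. Then $K=2k$, and condition (b) holds because $K^2\log n/m^3=O(n^{-0.7}\log n)=o(\lambda)$.

## 4 Width and generalization: insight from sign codes

We outline the mechanism informally, treating the $\xi_i$ as orthonormal and $1-\gamma$ as one.

**1. Each neuron has a fixed budget.** In any unit direction, the squared coordinates of the $k$ corrupt noise vectors sum to at most one. A network sees only $2m$ directions, so some corrupt point appears within squared distance $2m/k$ of its cluster center. Test noise has variance $1/d$ in each direction. It therefore reaches that location with probability about $\exp(-md/k)$.

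**2. Gradient methods spend the budget of one neuron.** The odd part of the network is a multiple of the linear function with weight vector $\sum_j(-1)^jw_j$. Gradient updates add coherently in this sum, so the linear part absorbs the corrupt labels. By symmetry of the data, the network errs at least half as often as its linear part.

**3. Sign codes spend the whole budget.** Give each corrupt point its own pattern of preactivations $\pm\Theta(1/m)$, taken from a column of a Hadamard matrix. The even part of $\sigma$ adds their absolute values, which is enough to flip the output. The Frobenius norm is the same as if all patterns were equal. However, the neurons are now nearly orthogonal, so a test point needs about $m$ independent deviations to imitate a corrupt one.

**4. The operator norm separates the two solutions.** Orthogonal patterns have operator norm smaller by a factor $\sqrt m$ than equal patterns. A random initialization supplies such patterns, and Muon, as steepest descent in operator norm, uses them.

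## 5 Conclusion

For leaky ReLU networks on Gaussian clusters, the best error exponent compatible with interpolation is half the number of parameters per corrupted label, up to saturation at $d/2$. A constant-factor relaxation of the Frobenius margin is enough to reach it. The width-independent rate in earlier work reflects the optimizer.

Our results have some limitations. The sharp constant requires $d/n$ to be large, and at fixed width our bounds differ by the ratio $(m-1)/m$. The analysis of Muon uses the exponential loss and exact orthogonalization, and it covers a finite horizon over which few activations change. We do not know whether its advantage persists from small initialization or as $T\to\infty$.

## Appendix A. Preliminaries on the data

Assumption 1 is in force throughout. Since $\sigma$ is 1-Lipschitz,
$$|f(W,x)-f(W',x')|\le\|Wx-W'x'\|_1.\tag{1}$$
Whenever we decompose a matrix as $av^T+Z$, we require $Zv=0$.

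We use the following fact (Vershynin, 2012, Corollary 5.35). For a $p\times p'$ standard Gaussian matrix with $p\le p'$, with probability at least $1-2e^{-t^2/2}$,
$$\text{all }p\text{ singular values lie within }\sqrt p+t\text{ of }\sqrt{p'}.\tag{2}$$

**Lemma A.1.** *The following event $\omega$ has probability at least $1-\delta/2$.*

1. *The singular values of $N$ lie within $3\sqrt{n/d}\le1/2$ of one. The submatrix of corrupt rows satisfies $\|N_{\mathcal B}\|\le1+2\sqrt{k/d}$.*
2. *For $s=\pm1$, we have $|\mathcal G_s|\ge n/4$ and $k/4\le|\mathcal B_s|\le k/2+\sqrt{k\log(8/\delta)}$.*

*Proof.* In an orthonormal basis of $v^\perp$, the matrix $\sqrt d\,N$ is an $n\times(d-1)$ standard Gaussian matrix. Apply (2) to it with $t=\sqrt n$, and to $\sqrt d\,N_{\mathcal B}$ with $t=\sqrt k$. The second item is Hoeffding's inequality. ∎

Let $N^\dagger=N^T(NN^T)^{-1}$. On $\omega$, we have $\|N^\dagger\|\le2$ and $\|NN^T-I\|\le8\sqrt{n/d}$. The norms $\|\xi_i\|$ and $\|x_i\|$ lie in $[1/2,3/2]$, and
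$$(N^\dagger)^Tx_i=\sqrt{1-\gamma}\,e_i.\tag{3}$$

**Lemma A.2.** *On $\omega$, if $\gamma\ge1/k$, then $\frac49k\le(1-\gamma)\|w^*\|^2\le17k$.*

*Proof.* The upper bound is the construction of Karhadkar et al. (2024). Let $\hat y_{\mathcal B}$ equal $\hat y$ on $\mathcal B$ and zero elsewhere. The vector $v/\sqrt\gamma+2N^\dagger\hat y_{\mathcal B}/\sqrt{1-\gamma}$ has margin one and squared norm at most $k+16k/(1-\gamma)$.

For the lower bound, note that $\sqrt{1-\gamma}\,|\langle w^*,\xi_i\rangle|\ge1$ holds on all of $\mathcal B$ if $\langle w^*,v\rangle\ge0$, and on all of $\mathcal G$ otherwise. Hence $k\le(1-\gamma)\|Nw^*\|^2\le\frac94(1-\gamma)\|w^*\|^2$. ∎

**Lemma A.3.** *If $Z$ has $h$ rows and $\|Z\|\le\Lambda$, then for $t>0$,*
$$\mathbb P_\xi(\|Z\xi\|_1\ge t)\le\exp\Big(-\frac12\Big(\frac{t\sqrt d}{\Lambda\sqrt h}-\sqrt h\Big)_+^2\Big).$$

*Proof.* Write $\xi=d^{-1/2}(I-vv^T)g$ with $g$ standard Gaussian. Then $\|Z\xi\|_1\le\sqrt{h/d}\,\|Z(I-vv^T)g\|$. The last norm is $\Lambda$-Lipschitz in $g$ and has mean at most $\Lambda\sqrt h$. Gaussian concentration gives the claim. ∎

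**Lemma A.4.** *Suppose $Z$ has $2m$ rows and $m\sqrt{1-\gamma}\,\|Z\|\le R\le\sqrt n/24$. On $\omega$, for $s=\pm1$,*
$$\frac{\sqrt{1-\gamma}}{|\mathcal G_s|}\sum_{i\in\mathcal G_s}\|Z\xi_i\|_1\le\frac14,\qquad \mathbb P_\xi\Big(\sqrt{1-\gamma}\,\|Z\xi\|_1\ge\frac14\Big)\le\exp\Big(-\frac{md}{256R^2}\Big).$$

*Proof.* We have $\|ZN^T\|_F^2\le\frac94\cdot2m\|Z\|^2$. By Cauchy–Schwarz, the average of $\|Z\xi_i\|_1$ over $\mathcal G_s$ is at most
$$\Big(\frac4n\cdot2m\,\|ZN^T\|_F^2\Big)^{1/2}\le\frac{6m\|Z\|}{\sqrt n}.$$
This proves the first claim. Lemma A.3 bounds the probability by $\exp(-\frac12(u-\sqrt{2m})_+^2)$, where $u=\sqrt{md}/(4\sqrt2R)$. Since $16R\le\sqrt d$, we have $\sqrt{2m}\le u/2$, which proves the second. ∎

## Appendix B. The optimal error

### B.1 Lower bound

*Proof of Theorem 3.1.* Work on $\omega$. Let $W=av^T+Z$ be admissible in the definition of $\operatorname{err}^*(m,M)$. Let $P$ be the orthogonal projection onto the row space $U\subset v^\perp$ of $Z$. The matrix $N_{\mathcal B}P$ has rank at most $\min\{2m,k\}\le2\bar m$, so $\|N_{\mathcal B}P\|_F^2\le2\bar m\|N_{\mathcal B}\|^2$. Some $i\in\mathcal B$ therefore satisfies
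$$\frac d2\|P\xi_i\|^2\le\frac{\bar m}k\big(\sqrt d+2\sqrt k\big)^2.\tag{4}$$

Let $S=\{u\in U:\sqrt{1-\gamma}\,\|Zu\|_1\le1\}$. If a test point has $y=y_i$ and $P\xi\in P\xi_i+S$, then (1) gives
$$yf(W,x)\le y_if(W,x_i)+1\le0.$$
The vector $P\xi$ is centered Gaussian on $U$ with covariance $I/d$, and $S=-S$. Shifting the density gives
$$\mathbb P(P\xi\in P\xi_i+S)=e^{-d\|P\xi_i\|^2/2}\,\mathbb E\big[\mathbf 1_S(P\xi)\cosh(d\langle P\xi_i,\xi\rangle)\big]\ge e^{-d\|P\xi_i\|^2/2}\,\mathbb P(P\xi\in S).$$

It remains to bound the last probability. By Lemma A.2,
$$\sqrt{1-\gamma}\;\mathbb E\|Z\xi\|_1\le\sqrt{2m(1-\gamma)/d}\;\|Z\|_F\le6M\sqrt{k/d}.$$
With $\tau=\max\{1,12M\sqrt{k/d}\}$, Markov's inequality gives $\mathbb P(P\xi\in\tau S)\ge1/2$. The Gaussian density is radially decreasing and $\dim U\le2m$, so $\mathbb P(P\xi\in\tau S)\le\tau^{2m}\,\mathbb P(P\xi\in S)$. Combining these bounds with (4) and $\mathbb P(y=y_i)=1/2$ proves the theorem. ∎

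### B.2 Construction

Let $\nu$ be the smallest singular value of $N$. A Hadamard matrix of order $q$ is a $q\times q$ sign matrix with orthogonal rows. Each of its submatrices has operator norm at most $\sqrt q$.

**Lemma B.1.** *Work on $\omega$. Let $m=h+r$ with $h,r\ge1$, let $A\ge1$, and let $q\ge\max\{h,|\mathcal B_1|,|\mathcal B_{-1}|\}$ be the order of a Hadamard matrix. Put*
$$\Lambda=\frac{(A+1)\sqrt q}{h\nu\sqrt{1-\gamma}}.$$
*There are matrices $V_{\pm1}\in\mathbb R^{h\times d}$ with $V_sv=0$ and $\|V_s\|\le\Lambda$, and an interpolator $W\in\mathbb R^{2m\times d}$, such that*
$$f(W,x)=\frac A{\sqrt\gamma}\langle v,x\rangle-\|V_1x\|_1+\|V_{-1}x\|_1,\tag{5}$$
$$\|W\|\le C\Big(\frac A{\sqrt{\gamma r}}+\sqrt{\frac mr}\,\Lambda\Big),\qquad \|W\|_F\le C\Big(\frac A{\sqrt{\gamma r}}+\sqrt m\,\Lambda\Big).$$
*Moreover, $WX^T$ can be computed from the true and observed labels alone.*

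*Proof.* Let $H_s\in\mathbb R^{h\times n}$ contain an $h\times|\mathcal B_s|$ submatrix of the Hadamard matrix in the columns $\mathcal B_s$, and zeros elsewhere. Set
$$V_s=\frac{A+1}{h\sqrt{1-\gamma}}\,H_s(N^\dagger)^T.$$
Then $V_sv=0$ and $\|V_s\|\le\Lambda$. By (3), $V_sX^T=\frac{A+1}hH_s$, so $\|V_sx_i\|_1=(A+1)\mathbf 1\{i\in\mathcal B_s\}$. The function (5) thus has margin $A$ on clean points and margin one on corrupt points.

To realize it, use $\sigma(t)=\frac{1+\alpha}2t+\frac{1-\alpha}2|t|$. Assign the rows of $\frac2{1-\alpha}V_{-1}$ to $h$ neurons with positive output sign, and the rows of $\frac2{1-\alpha}V_1$ to $h$ neurons with negative output sign. Together they compute the last two terms of (5) plus $\langle\beta,x\rangle$, where
$$\beta=\tfrac{1+\alpha}{1-\alpha}(V_{-1}-V_1)^T\mathbf 1,\qquad \|\beta\|\le C\sqrt h\,\Lambda.$$

Assign $u=(Av/\sqrt\gamma-\beta)/((1+\alpha)r)$ to the remaining $r$ positive neurons, and $-u$ to the remaining $r$ negative neurons. These compute $(1+\alpha)r\langle u,x\rangle$, which gives (5).

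This last block has operator and Frobenius norm $\sqrt{2r}\,\|u\|$. Together with $\|V_s\|_F\le\sqrt h\,\Lambda$, this yields both norm bounds. The final claim follows from the formula for $V_sX^T$ and from $Xv/\sqrt\gamma=(y_i)_i$. ∎

### B.3 Upper bound

*Proof of Theorem 3.2.* It suffices to treat $m=\bar m$. For larger $m$, replace each neuron by $\lfloor m/\bar m\rfloor$ copies, each divided by that number, and pad with zero neurons. This preserves the function and increases $m\|W\|_F^2$ by a factor of at most two.

**Existence.** Let $\theta$ be a small absolute multiple of $\varepsilon$, and set
$$A=1/\theta,\qquad r=\lceil\theta m\rceil,\qquad h=m-r\ge(1-2\theta)(m-1).$$
Kronecker products give Hadamard matrices of all orders $2^a12^b$. Since $\log12/\log2$ is irrational, the ratios of consecutive such orders tend to one. For large $k$ we may therefore choose $q\in[(1+\theta)k/2,(1+2\theta)k/2]$. On $\omega$, this $q$ is admissible in Lemma B.1. The resulting network satisfies
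$$\sqrt m\,\|W\|_F\le C\big(A\sqrt{k/\theta}+m\Lambda\big)\le C_\varepsilon\|w^*\|,$$
by $\gamma\ge1/k$, $h\ge m/4$ and Lemma A.2.

For any $V$ with $h$ rows and $\|V\|\le\Lambda$, Lemma A.3 gives
$$\mathbb P\big(\sqrt{1-\gamma}\,\|V\xi\|_1\ge A-3\big)\le\exp\Big(-\frac h2\Big(\frac{A-3}{A+1}\,\nu\sqrt{\frac dq}-1\Big)_+^2\Big)\le e^{-(1-\varepsilon/2)(m-1)d/k}.\tag{6}$$
The last step uses $\nu\ge1-3\sqrt{n/d}$ and $d\ge C_\varepsilon n$. By (5), $yf(W,x)\ge A-\sqrt{1-\gamma}\,\|V_y\xi\|_1$, so (6) proves the first claim.

**Recovering the labels.** Estimate $y_i$ by the sign of $\langle x_i,\sum_{l\ne i}\hat y_lx_l\rangle$. After multiplication by $y_i$, the signal part of this inner product is at least $\gamma(n-2k-1)\ge\gamma n/4$. The vector $\sum_{l\ne i}\hat y_l\xi_l$ is independent of $\xi_i$, and has norm at most $\frac32\sqrt n$ on $\omega$. The probability that $\omega$ holds and some estimate is wrong is thus at most $2ne^{-\gamma^2nd/72}\le\delta/2$.

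**Computing the network.** Given the true labels, we can compute $WX^T$. We output $W\Pi=WX^T(XX^T)^{-1}X$, where $\Pi$ projects onto the span of the $x_i$. This matrix interpolates, and $\|W\Pi\|_F\le\|W\|_F$.

Put $\bar v=(I-\Pi)v$. Comparing $v$ with $\sum_iy_ix_i/(n\sqrt\gamma)$ gives $\|\bar v\|\le\frac32\sqrt{(1-\gamma)/(\gamma n)}$. Since $f(W\Pi,x)=f(W,\Pi x)$ and $V_y\Pi v=-V_y\bar v$, equation (5) yields
$$yf(W\Pi,x)\ge A-A\|\bar v\|^2-\sqrt{\gamma h}\,\Lambda\|\bar v\|-\frac A{\sqrt\gamma}|\langle\bar v,\xi\rangle|-\sqrt{1-\gamma}\,\|V_y\Pi\xi\|_1.$$

The first two subtracted terms are at most $9A/(4\gamma n)$ and $3(A+1)\sqrt{k/(hn)}$. Under the additional hypotheses, $\gamma n$ and $h$ are large, so each term is at most one. The third exceeds one with probability at most $2\exp(-2\gamma^2nd/(9A^2))\le2e^{-md/k}$. The fourth is controlled by (6) with $V=V_y\Pi$. The error is therefore at most three times the right side of (6). The factor three is absorbed because $d/k\ge C_\varepsilon$. ∎

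## Appendix C. Gradient methods

*Proof of Theorem 3.3.* Condition on $W^{(0)}$ and work on $\omega$. Write $W-W^{(0)}=av^T+Z$, $b_j=(b_{ij})_i$ and $b=\sum_jb_j$. The rows of $Z$ are $z_j=(-1)^j\sqrt{1-\gamma}\,N^T(\hat y\odot b_j)$. Since $W^{(0)}$ is paired,
$$\sum_j(-1)^jw_j=A_av+z,\qquad A_a=\sum_j(-1)^ja_j,\qquad z=\sqrt{1-\gamma}\,N^T(\hat y\odot b).$$
We have $b\ne0$ because $f(W^{(0)},\cdot)=0$. Hence $\|z\|\ge\frac12\sqrt{1-\gamma}\,\|b\|>0$.

**Reduction to the linear part.** As in Karhadkar et al. (2024), we use the identity $f(W,x)-f(W,-x)=(1+\alpha)\langle A_av+z,x\rangle$. Since $(x,y)$ and $(-x,-y)$ have the same law,
$$\operatorname{err}(W)\ge\frac12\,\mathbb P\big(y\langle A_av+z,x\rangle\le0\big)=\frac12\,\Phi\Big(-\frac{\sqrt{\gamma d}\,A_a}{\sqrt{1-\gamma}\,\|z\|}\Big),\tag{7}$$
where $\Phi$ is the standard normal distribution function. We may therefore assume $A_a>0$.

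**The signal opposes many corrupt labels.** For arbitrary $a\in\mathbb R^{2m}$, define
$$S_a=\Big\{(x,y):\ yf(W^{(0)}+av^T,x)\ge\tfrac{1+\alpha}2\sqrt\gamma\,A_a\Big\}.$$
By the same identity, applied to $W^{(0)}+av^T$, the set $S_a$ contains at least one of $(x,y)$ and $(-x,-y)$ almost surely. It thus has probability at least $1/2$. We claim that, simultaneously for all $a$, it contains at least $k/4$ of the pairs $(x_i,y_i)$ with $i\in\mathcal B$.

If $W^{(0)}=0$, membership depends only on $y$, and the claim follows from $|\mathcal B_s|\ge k/4$.

Otherwise, fix any $k$ points. Each preactivation of neuron $j$ changes sign at no more than one value of $a_j$. So $\mathbb R^{2m}$ splits into at most $(k+1)^{2m}$ boxes, on each of which all $k$ membership conditions are affine inequalities in $a$. By Sauer's lemma, each box contributes at most $(k+1)^{2m+1}$ membership patterns.

The VC inequality bounds the probability of a uniform deviation larger than $t$ by $8e^{-kt^2/32}$ times the maximal number of patterns (Devroye et al., 1996, Theorem 12.5). With $t=1/4$, the claim fails with probability at most $8(k+1)^{5m}e^{-k/512}\le\delta/2$.

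**Bounding the signal-to-noise ratio.** For each of these corrupt points, (1) gives
$$0>y_if(W,x_i)\ge\tfrac12\sqrt\gamma\,A_a-\sqrt{1-\gamma}\,\|Z\xi_i\|_1.$$
Summing, and using $\|NN^T-I\|\le8\sqrt{n/d}$, we obtain
$$\frac k8\sqrt\gamma\,A_a\le\sqrt{1-\gamma}\sum_j\|N_{\mathcal B}z_j\|_1\le(1-\gamma)\Big(\sum_{i\in\mathcal B}\sum_jb_{ij}+8\sqrt{\frac{kn}d}\sum_j\|b_j\|\Big).$$

The double sum is at most $\sqrt k\,\|b\|$. Definition 2.1 implies $\langle b_j,b_{j'}\rangle\ge\alpha\max\{\|b_j\|,\|b_{j'}\|\}^2\ge\alpha\|b_j\|\|b_{j'}\|$, so $\sum_j\|b_j\|\le\|b\|/\sqrt\alpha$. Therefore
$$\frac{\sqrt{\gamma d}\,A_a}{\sqrt{1-\gamma}\,\|z\|}\le16\Big(\sqrt{\frac dk}+8\sqrt{\frac n{\alpha k}}\Big).$$
The theorem follows from (7), the bound $\Phi(-t)\ge ce^{-t^2}$, and $d\ge k$. ∎

## Appendix D. Operator-norm margins

### D.1 Approximate margin maximizers

*Proof of Theorem 3.4.* Work on $\omega$. Apply Lemma B.1 with $A=1$, $h=\lfloor m/2\rfloor$, and $q$ the least power of two that is at least $\max\{h,k\}$. This gives
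$$m\sqrt{1-\gamma}\,\|W^*_{\mathrm{op}}\|\le C\big(\sqrt{m/\gamma}+\sqrt{k+m}\big)\le C\sqrt K.\tag{8}$$

Let $W=av^T+Z$ be as in the theorem. Lemma A.4 applies with $R=CM\sqrt K$. For each $s$, some $i\in\mathcal G_s$ then has $\sqrt{1-\gamma}\,\|Z\xi_i\|_1\le1/4$. By (1) and interpolation, $sf(W,s\sqrt\gamma\,v)\ge3/4$.

A second use of (1) gives $yf(W,x)\ge\frac34-\sqrt{1-\gamma}\,\|Z\xi\|_1$ for a test point. The tail bound in Lemma A.4 now proves the error estimate. The last assertion follows from $\|W\|_F\le\sqrt{2m}\,\|W\|$, (8) and Lemma A.2. ∎

### D.2 Training dynamics of Muon

We assume the hypotheses of Theorem 3.5 from now on. Define
$$\phi_i(W)=\big((-1)^j\dot\sigma(\langle w_j,x_i\rangle)\big)_{j\le2m},\qquad \phi_i=\phi_i(W^{(0)}),$$
so that $\nabla_Wf(W,x_i)=\phi_i(W)x_i^T$. For a probability vector $p\in\mathbb R^n$, let $G(p)=\sum_ip_i\hat y_i\phi_ix_i^T$. Let $\Gamma$ be the matrix with rows $g_1,\dots,g_m$. In the next two lemmas we fix data satisfying $\omega$, and probabilities are over $\Gamma$.

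**Lemma D.1.** *There is $c_0>0$, depending only on $\alpha$, such that with probability at least $1-\delta/8$, every probability vector $p$ satisfies*
$$\|G(p)\|_*\ge\rho:=c_0m/\sqrt K.$$

*Proof.* Suppose first that $\sum_{i\in\mathcal B}p_i\le\alpha/4$. With $o=((-1)^j)_{j\le2m}$, we have
$$o^TG(p)v\ge2m\sqrt\gamma\,\Big(\frac{3\alpha}4-\frac\alpha4\Big)=\alpha m\sqrt\gamma.$$
Hence $\|G(p)\|_*\ge\alpha\sqrt{\gamma m/2}\ge\alpha m/\sqrt{2K}$.

For the remaining $p$, we construct a single test matrix. Let $J$ be diagonal with $J_{ii}=\hat y_i\mathbf 1\{i\in\mathcal B\}$. Let $Q\in\mathbb R^{2m\times d}$ have zero odd rows, and let its even rows form $\Gamma N^TJ(N^\dagger)^T$. The restriction of $\Gamma$ to the span of the corrupt noise vectors is an $m\times k$ standard Gaussian matrix. By (2), with probability at least $1-2e^{-m/2}$,
$$\|Q\|\le3\big(2\sqrt m+\sqrt k\big)\le C\sqrt K.$$

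By (3), $Qx_i=0$ for $i\in\mathcal G$, while for $i\in\mathcal B$,
$$\hat y_i\phi_i^TQx_i=\sqrt{1-\gamma}\sum_{j=1}^m\dot\sigma(\langle g_j,x_i\rangle)\langle g_j,\xi_i\rangle.$$
The summands are independent and have bounded sub-Gaussian norm. Since $\gamma\le1/2$, their common mean is
$$\frac{(1-\alpha)\langle\xi_i,x_i\rangle}{\sqrt{2\pi}\,\|x_i\|}\ge c.$$
With probability at least $1-ke^{-cm}$, we thus have $\hat y_i\phi_i^TQx_i\ge cm$ for all $i\in\mathcal B$. If $\sum_{i\in\mathcal B}p_i>\alpha/4$, it follows that $\|G(p)\|_*\ge\langle G(p),Q\rangle/\|Q\|\ge cm/\sqrt K$. ∎

**Lemma D.2.** *Let $\zeta=\rho/30$. With probability at least $1-\delta/8$, we have $\|\phi_i(W)-\phi_i\|\le\zeta$ for all $i$ and all $W$ with $\|W-W^{(0)}\|\le\eta T$.*

*Proof.* The quantity $\|\phi_i(W)-\phi_i\|^2$ is at most the number of neurons whose activation at $x_i$ has changed. Since $\|(W-W^{(0)})x_i\|\le\frac32\eta T$, for any $\tau>0$ this number is at most
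$$2\,\#\{j\le m:|\langle g_j,x_i\rangle|\le\tau\}+\Big(\frac{3\eta T}{2\lambda\tau}\Big)^2.$$
Each $j$ belongs to the displayed set independently, with probability at most $2\tau$.

Under (a), take $\tau=\delta/(16mn)$. With probability at least $1-\delta/8$, the set is empty for every $i$. The second term is below one, so no activation changes.

Under (b), take $\tau=\zeta^2/(16m)$. By Chernoff's bound, all the sets have size at most $\zeta^2/4$, except with probability $ne^{-\zeta^2/24}\le\delta/8$. The second term is at most $\zeta^2/2$ because $\lambda\ge C\eta Tm/\zeta^3$. ∎

**Lemma D.3.** *On the events of Lemmas D.1 and D.2, $L(W^{(T)})\le e^{-\eta\rho T/4}$.*

*Proof.* Each step has operator norm at most $\eta$, so Lemma D.2 applies on all segments between consecutive iterates. The margins $u_i^{(t)}=\hat y_if(W^{(t)},x_i)$ change by at most $\kappa=3\eta\sqrt m$ per step. The step size condition gives $\kappa\le(1-\mu)/4$.

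Fix $t<T$ and put $p_i=e^{-u_i^{(t)}}/L(W^{(t)})$. Let $(\pi_l)_{l=0}^t$ be the probability vector proportional to $(\mu^l)_{l=0}^t$. Then $B^{(t)}$ is a positive multiple of
$$\widetilde G=\sum_ip_i\hat y_i\psi_ix_i^T,\qquad \psi_i=\sum_{l=0}^t\pi_l\,e^{u_i^{(t)}-u_i^{(t-l)}}\phi_i(W^{(t-l)}).$$
The truncated geometric law is stochastically dominated by the full one. Therefore
$$\|\psi_i-\phi_i\|\le\zeta+\sqrt{2m}\,\Big(\frac{1-\mu}{1-\mu e^\kappa}-1\Big)\le\zeta+\frac{4\kappa\sqrt{2m}}{1-\mu}\le2\zeta,$$
and so $\|\widetilde G-G(p)\|_*\le3\zeta$. For $U=\operatorname{polar}(B^{(t)})$, this implies
$$\langle G(p),U\rangle\ge\|\widetilde G\|_*-3\zeta\ge\rho-6\zeta.$$

The margin increment is $\Delta_i=\eta\hat y_i\bar\phi_i^TUx_i$, where $\bar\phi_i$ is the average of $\phi_i(\cdot)$ along the step. Since $\|\bar\phi_i-\phi_i\|\le\zeta$,
$$\sum_ip_i\Delta_i\ge\eta\big(\rho-\tfrac{15}2\zeta\big)=\tfrac34\eta\rho.$$
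Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, and $\kappa^2=9\eta^2m\le\eta\rho/4$, we get
$$\frac{L(W^{(t+1)})}{L(W^{(t)})}=\sum_ip_ie^{-\Delta_i}\le1-\frac{\eta\rho}2.$$
The claim follows because $L(W^{(0)})=n$ and $\eta\rho T\ge4\log n$. ∎

### D.3 Generalization of Muon

We use the following inequality (Chen et al., 2015, Theorem 1). Let $(Y_1,\dots,Y_m)$ be centered Gaussian with covariance $\Sigma\preceq q\operatorname{diag}(\Sigma)$, where $q\ge1$. Then, for nonnegative measurable functions $h_j$,
$$\mathbb E\prod_jh_j(Y_j)\le\prod_j\big(\mathbb E\,h_j(Y_j)^q\big)^{1/q}.\tag{9}$$

*Proof of Theorem 3.5.* In addition to $\omega$ and the events of Lemmas D.1 and D.2, we use two more events.

- **(i)** The $m$ singular values of $d^{-1/2}\Gamma(I-vv^T)$ lie in $[1/2,3/2]$. Since $m\le n$, this follows from (2), with failure probability at most $2e^{-n/2}$.
- **(ii)** For all $j$ and $s$, the empirical distribution function of $(\langle g_j,\xi_i\rangle)_{i\in\mathcal G_s}$ is uniformly within $\sqrt{2m/n}$ of the distribution function of $\langle g_j,\xi\rangle$ given $g_j$.

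For (ii), condition on $\Gamma$ and on labels with $|\mathcal G_s|\ge n/4$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the probability of a uniform deviation larger than $t$ by $2e^{-2|\mathcal G_s|t^2}$. A union bound gives failure probability at most $4me^{-m}$. All the events together hold with probability at least $1-\delta$.

**Normalization.** Lemma D.3 gives the loss bound and shows that every margin is at least $\eta\rho T/4$. Dividing $W^{(T)}$ by this number leaves the classifier unchanged. It produces an interpolator
$$W=\widetilde W^{(0)}+av^T+Z,\qquad \max\{\|a\|,\|Z\|\}\le\frac4\rho\le\frac{C\sqrt K}m,$$
where $\widetilde W^{(0)}$ is a positive multiple of $W^{(0)}$. Lemma A.4 applies to $Z$ with $R=C\sqrt K$.

For $u\perp v$ and $s=\pm1$, let
$$F_s(u)=sf\big(\widetilde W^{(0)}+av^T,\ s\sqrt\gamma\,v+\sqrt{1-\gamma}\,u\big).$$
Grouping the neurons in pairs gives $F_s(u)=\sum_{j\le m}F_{s,j}(\langle g_j,u\rangle)$. Each $F_{s,j}$ is, up to sign, a difference of two translates of $\sigma$ composed with a common affine map. It is therefore monotone, by convexity of $\sigma$, and bounded in absolute value by $\ell_j=\sqrt\gamma\,|a_{2j}-a_{2j-1}|$. These bounds satisfy
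$$\sum_j\ell_j^2\le\frac{C\gamma K}{m^2},\qquad \sum_j\ell_j\le C\sqrt{K/m}.$$

**The mean of $F_s$.** By interpolation, (1) and Lemma A.4, the average of $F_s(\xi_i)$ over $\mathcal G_s$ is at least $3/4$. Each $F_{s,j}$ has total variation at most $2\ell_j$. By (ii) and integration by parts, this average differs from $\mathbb E_\xi F_s(\xi)$ by at most
$$2\sqrt{2m/n}\,\sum_j\ell_j\le C\sqrt{K/n}\le\frac14.$$
Event (ii) does not involve $a$, so this bound is valid although $a$ depends on the data. We conclude that $\mathbb E_\xi F_s(\xi)\ge1/2$.

**The fluctuations of $F_s$.** By (i), the Gaussian vector $(\langle g_j,\xi\rangle)_j$ satisfies the hypothesis of (9) with $q=9$. Combining (9) with Hoeffding's lemma gives, for all $\theta>0$,
$$\mathbb E_\xi\exp\big(-\theta(F_s(\xi)-\mathbb E_\xi F_s(\xi))\big)\le\exp\Big(\frac92\theta^2\sum_j\ell_j^2\Big).$$
Optimizing over $\theta$ yields $\mathbb P_\xi(F_s(\xi)\le1/4)\le\exp(-cm^2/(\gamma K))$.

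**The test error.** By (1), $yf(W,x)\ge F_y(\xi)-\sqrt{1-\gamma}\,\|Z\xi\|_1$. Lemma A.4 therefore gives
$$\operatorname{err}(W)\le\exp\Big(-\frac{cm^2}{\gamma K}\Big)+\exp\Big(-\frac{cmd}K\Big).$$
Since $d\ge K\ge m/\gamma$ and $\gamma K=m+\gamma k$, the theorem follows. ∎
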